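# The Recurrent Neural Tangent Kernel from Forward Passes Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Alemohammad, Wang, Balestriero and Baraniuk showed that the tangent kernel of a randomly initialized recurrent neural network (RNN) has an explicit infinite-width limit, the *Recurrent Neural Tangent Kernel* (RNTK). Their proof rests on the master theorem for tensor programs and on a gradient independence theorem. We give a short, self-contained proof that uses neither. Since a matrix and its transpose have the same nonzero singular values, backpropagation can be replaced by the forward propagation of one Gaussian vector. Forward propagation is then handled by Gram–Schmidt and the law of large numbers, without inverting a Gram matrix. The proof gives almost sure convergence for any depth, output dimension and input lengths. It covers ReLU and needs no non-degeneracy assumption.

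## 1 Introduction

The neural tangent kernel (NTK) [2] records the inner products between the parameter gradients of a network at different inputs. For RNNs, its infinite-width limit at initialization is the main theorem of Alemohammad et al. [1, Theorem 1]. Two dependencies make this theorem hard. The recurrent matrix acts on vectors that it has itself produced, and backpropagation then applies the transpose of that same matrix. In [1], both are resolved by citing general theorems of Yang [3, 5].

***We prove the theorem directly from textbook probability.*** The proof comes from answering two questions.

***Q: Must the backward pass be analyzed?*** No. Up to a constant, a backpropagated gradient is $J^\top v$, where $J$ is a Jacobian and $v$ is a Gaussian readout vector independent of $J$. Its norm has exactly the law of $\|J\xi\|$ for a fresh Gaussian vector $\xi$. The vector $J\xi$ is computed forward in time, without transposes, and polarization turns norms into inner products.

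***Q: Must singular Gram matrices be controlled?*** No. The vectors in a forward computation are linear combinations of finitely many independent Gaussian vectors, with random coefficients. We do not need those coefficients to converge. They are bounded, and all their limit points give the same Gaussian law.

Our contributions are the following.

**[C1]** An exact reduction of the gradient kernels to a forward computation, which replaces gradient independence (Appendices A.3 and A.4).

**[C2]** A short law of large numbers for a reused Gaussian matrix, which replaces the master theorem (Appendix A.1).

**[C3]** A complete proof of [1, Theorem 1] for the full class of activations considered there (Section 3).

## 2 Background and Related Work

**Notation.** We write $[n]=\{1,\dots,n\}$, $[y]_r$ for the $r$-th entry of $y$, $\odot$ for the entrywise product, and $\overset d=$ for equality in law. A vector or matrix is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$. A function $\psi:\mathbb R^k\to\mathbb R$ is *controlled* if $|\psi(y)|\le c\exp(c\|y\|^{2-\alpha})$ for some $c>0$ and $\alpha\in(0,2)$. Sums and products of controlled functions are controlled.

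**Recurrent Neural Networks.** Let $x=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^m$. Put $n_0=m$, and $n_\ell=n$ for $\ell\ge1$. For each *cell* $(\ell,t)\in[L]\times[T]$, the network of [1] computes

$$
g^{(\ell,t)}(x)=\frac{\sigma_{w,\ell}}{\sqrt n}W^{(\ell)}h^{(\ell,t-1)}(x)+\frac{\sigma_{u,\ell}}{\sqrt{n_{\ell-1}}}U^{(\ell)}h^{(\ell-1,t)}(x)+\sigma_{b,\ell}\,b^{(\ell)},\qquad h^{(\ell,t)}(x)=\phi\big(g^{(\ell,t)}(x)\big), \tag{1}
$$

where $h^{(0,t)}(x)=x_t$. Its outputs are

$$
[f_\theta(x)]_i=\frac{\sigma_v}{\sqrt n}\langle v_i,h^{(L,T)}(x)\rangle,\qquad i\in[d].
$$

The parameters $\theta=(W^{(\ell)},U^{(\ell)},b^{(\ell)},v_i)_{\ell,i}$ are independent and standard Gaussian. The initial states $h^{(\ell,0)}(x)\sim\mathcal N(0,\sigma_h^2I_n)$ are drawn independently of $\theta$, and independently for each layer and each distinct input. All the $\sigma$'s are nonnegative constants.

We assume that $\phi$ is continuous, that $\phi'$ is a Borel function equal to the derivative of $\phi$ wherever that exists, and that both are controlled. This is the growth condition of [1, Appendix B.1]. Derivatives of the network are given by the chain rule with $\phi'$. For ReLU, any fixed value of $\phi'(0)$ is allowed.

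**Neural Tangent Kernel.** The empirical kernel at initialization and the rescaled gradients are

$$
[\widehat\Theta_0(x,x')]_{ij}=\big\langle\nabla_\theta[f_\theta(x)]_i,\nabla_\theta[f_\theta(x')]_j\big\rangle,\qquad \delta_i^{(\ell,t)}(x)=\sqrt n\,\nabla_{g^{(\ell,t)}(x)}[f_\theta(x)]_i .
$$

**Earlier Proofs.** Yang [3, 4, 5] treats general architectures by conditioning each weight matrix on its previous uses. The conditional laws contain pseudo-inverses of Gram matrices, whose convergence requires a rank stability argument. One must also justify replacing $W^\top$ by an independent copy. This is done in [3, 5], again through asymptotic freeness in [6], and for feedforward ReLU networks in [7].

Agazzi, Mosig García and Trevisan [8] obtain convergence rates for forward programs with Lipschitz nonlinearities. Mosig García [9] extends these to backward passes and the NTK by conditioning on both left and right products. That result assumes invertible limiting Gram matrices and bounded Lipschitz derivatives, so it excludes ReLU. The tensor program results cover many more architectures than we do.

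**Related Techniques.** Revealing a Gaussian matrix along adaptively chosen orthonormal directions is a known device; see Bolthausen [10], Lu [11], Li and Wei [12], and Reeves [13]. The first half of the proof of our Lemma 1 is this device, with dependent directions treated as in [13]. We follow it with a compactness argument in place of error estimates.

Probing a matrix with a random vector is the idea behind randomized trace estimation [14]. Littwin, Galanti and Wolf [15] use a different forward–backward duality, which relates moments of outputs and of Jacobian norms in ReLU networks. Our Lemma 2 is a standard fact, but we have not seen it used to remove the backward pass from an NTK limit theorem.

## 3 The Recurrent Neural Tangent Kernel

We state the theorem and then outline the argument. The complete proof is in the Appendices.

### 3.1 The Limit at Initialization

Let $x,x'$ have lengths $T,T'$. All kernels below are evaluated at $(x,x')$ unless indicated otherwise. For $(\ell,t,t')\in[L]\times[T]\times[T']$, define

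$$
\Sigma^{(\ell,t,t')}=\sigma_{w,\ell}^2\,C^{(\ell,t-1,t'-1)}+\sigma_{u,\ell}^2\,C^{(\ell-1,t,t')}+\sigma_{b,\ell}^2, \tag{2}
$$

$$
C^{(\ell,t,t')}=\mathbb E[\phi(G)\phi(G')],\qquad D^{(\ell,t,t')}=\mathbb E[\phi'(G)\phi'(G')].
$$

Here $(G,G')$ is a centered Gaussian pair with variances $\Sigma^{(\ell,t,t)}(x,x)$ and $\Sigma^{(\ell,t',t')}(x',x')$, and covariance $\Sigma^{(\ell,t,t')}(x,x')$. The boundary values, for $\ell,t,t'\ge1$, are

$$
C^{(0,t,t')}=\tfrac1m\langle x_t,x'_{t'}\rangle,\qquad C^{(\ell,0,0)}=\sigma_h^2\mathbf 1_{x=x'},\qquad C^{(\ell,t,0)}=C^{(\ell,0,t')}=0 .
$$

The output kernel is $\mathcal K=\sigma_v^2C^{(L,T,T')}$. The gradient kernel is

$$
\Pi^{(\ell,t,t')}=D^{(\ell,t,t')}\Big(\sigma_v^2\mathbf 1_{(\ell,t,t')=(L,T,T')}+\sigma_{w,\ell}^2\,\Pi^{(\ell,t+1,t'+1)}+\sigma_{u,\ell+1}^2\,\Pi^{(\ell+1,t,t')}\Big), \tag{3}
$$

where terms with an index out of range are omitted. These are the recursions of [1, Section 3.1 and Appendix B.3], with $C$ and $D$ standing for the values of the operators $\mathrm V_\phi$ and $\mathrm V_{\phi'}$ used there.

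**Theorem 1** (Alemohammad et al. [1]). *Let $T\le T'$ and $\tau=T'-T$. As $n\to\infty$, almost surely,*

$$
\tfrac1n\langle g^{(\ell,t)}(x),g^{(\ell,t')}(x')\rangle\to\Sigma^{(\ell,t,t')},\qquad \tfrac{\sigma_v^2}n\langle h^{(L,T)}(x),h^{(L,T')}(x')\rangle\to\mathcal K, \tag{4}
$$

$$
\tfrac1n\langle\delta_i^{(\ell,t)}(x),\delta_j^{(\ell,t')}(x')\rangle\to\mathbf 1_{i=j}\,\Pi^{(\ell,t,t')} \tag{5}
$$

*for all indices, and*

$$
\widehat\Theta_0(x,x')\to\Big(\sum_{\ell=1}^L\sum_{t=1}^T\Pi^{(\ell,t,t+\tau)}\,\Sigma^{(\ell,t,t+\tau)}+\mathcal K\Big)I_d. \tag{6}
$$

**Remarks.** The limit (6) is the RNTK, and (4) and (5) identify its ingredients as limiting second moments of the network. In [1] these ingredients are also written as expectations over the initialization. Appendix B.2 shows that the finite-width expectations converge to the same values when $\phi$ and $\phi'$ are polynomially bounded, as they are for ReLU and erf. For faster growth, such as $\phi=\exp$, the finite-width expectations can be infinite, but Theorem 1 still holds.

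**Example for a Single-Layer RNN.** For $L=1$ we drop the layer index, and (3) gives

$$
\Pi^{(t,t+\tau)}=\sigma_v^2\,\sigma_w^{2(T-t)}\prod_{s=t}^TD^{(s,s+\tau)} .
$$

Backpropagation builds this product from $s=T$ down to $s=t$. Our proof builds it in the opposite order. Add the same infinitesimal Gaussian perturbation at time $t$ of $x$ and at time $t+\tau$ of $x'$. The covariance of the two responses gains a factor $D$ at each activation and a factor $\sigma_w^2$ at each multiplication by $W$.

### 3.2 Insights into the Proof

The proof uses one limit theorem, Lemma 1. It says that if a Gaussian matrix is applied to adaptively chosen vectors whose inner products converge, then coordinate averages of the results converge to Gaussian expectations. The inner products needed at the next step of an RNN are themselves such averages, so the lemma can be iterated.

We iterate it first along the network, which gives (4). We continue along the linearized network driven by a Gaussian vector $\xi$, which gives the limit of $\frac1n\langle J\xi,J'\xi\rangle$ for two Jacobians $J,J'$. The identity $\|M^\top v\|\overset d=\|M\xi\|$ converts that limit into (5), and the chain rule gives (6).

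Appendix A is the entire proof when $\phi'$ is continuous almost everywhere, which includes every piecewise $C^1$ activation satisfying our growth condition. Appendix B.1 supplies the one approximation step needed for more irregular derivatives.

## 4 Conclusions

The RNTK limit follows from forward computations and an exact symmetry of the Gaussian readout. The kernel sees the gradients only through their inner products, so their joint law with the hidden states never has to be determined. The argument does not give convergence rates, and we have not addressed the separate result of [1] on training.

## Appendix A: Proof for Theorem 1

All limits are almost sure, and we take the networks of different widths to be independent. For independent $X_n$ and a constant $c$, the Borel–Cantelli lemmas give

$$
X_n\to c\ \text{ a.s.}\iff\sum_n\mathbb P(|X_n-c|>\varepsilon)<\infty\ \text{ for all }\varepsilon>0. \tag{7}
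$$

Such a limit therefore passes to every sequence with $\tilde X_n\overset d=X_n$, independent or not. In particular, independence across widths costs no generality.

### A.1 Preliminary: Two Gaussian Lemmas

**Lemma 1.** *Fix $k$. For each large $n$, let $A$ be a standard Gaussian matrix with $n$ rows and at least $k$ columns. Let $y_j=Au_j$ for $j\in[k]$, where $u_1$ is deterministic and $u_j$ is a Borel function of $y_1,\dots,y_{j-1}$. Suppose that $\langle u_i,u_j\rangle\to Q_{ij}$ for a deterministic matrix $Q$, and let $Y\sim\mathcal N(0,Q)$. Then*

$$
\frac1n\sum_{r=1}^n\psi\big([y_1]_r,\dots,[y_k]_r\big)\to\mathbb E\,\psi(Y)
$$

*for every controlled Borel function $\psi$ that is continuous at $Y$ with probability one.*

We call $u_j$ a *query*, $y_j$ its *answer*, and $Y_j$ the *limit variable* of $y_j$. The matrix $Q$ may be singular.

*Proof.* Apply Gram–Schmidt to $u_1,\dots,u_k$ to obtain orthonormal vectors $e_1,\dots,e_k$. If $u_j$ lies in the span of $e_1,\dots,e_{j-1}$, form $e_j$ from the first coordinate vector outside that span instead. Put $z_j=Ae_j$, and let $R_n$ be the upper triangular matrix with entries $\langle e_i,u_j\rangle$. Then

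$$
(y_1,\dots,y_k)=(z_1,\dots,z_k)R_n,\qquad R_n^\top R_n=(\langle u_i,u_j\rangle)_{i,j}\to Q. \tag{8}
$$

By induction, $u_j$, $e_j$ and column $j$ of $R_n$ are functions of $z_1,\dots,z_{j-1}$.

We claim that $z_1,\dots,z_k$ are independent and standard Gaussian. Let $P_j$ project onto the orthogonal complement of $e_1,\dots,e_j$, and let $\tilde A$ be an independent copy of $A$. Suppose that, given $z_1,\dots,z_{j-1}$, the matrix $AP_{j-1}$ has the law of $\tilde AP_{j-1}$. This is trivial for $j=1$. Multiplying on the right by $e_j$ and by $P_j$ shows that $(z_j,AP_j)$ has the conditional law of $(\tilde Ae_j,\tilde AP_j)$. These two components are conditionally independent, because they are jointly Gaussian and $P_je_j=0$. So $z_j$ is standard Gaussian given the past, and the supposition holds at the next step. This proves the claim.

Let $\mu_n$ be the empirical distribution of the $n$ rows of $(z_1,\dots,z_k)$. A centered average of $n$ i.i.d. variables with finite fourth moment has fourth moment $O(n^{-2})$, so it tends to zero by Borel–Cantelli. Apply this to the indicators of rational boxes and to $e^{\|\zeta\|^2/10}$. Almost surely,

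$$
\mu_n\Rightarrow\mathcal N(0,I_k),\qquad \sup_n\int e^{\|\zeta\|^2/10}\,d\mu_n(\zeta)<\infty. \tag{9}
$$

Fix an outcome satisfying (8) and (9), and let $\zeta_n\sim\mu_n$. The average in the lemma equals $\mathbb E_{\zeta_n}\psi(R_n^\top\zeta_n)$. By (8), the matrices $R_n$ are bounded and every limit point $R$ satisfies $R^\top R=Q$. Along any subsequence with $R_n\to R$, we therefore have $R_n^\top\zeta_n\Rightarrow\mathcal N(0,Q)$. Hence this holds along the whole sequence, and the continuous mapping theorem gives $\psi(R_n^\top\zeta_n)\Rightarrow\psi(Y)$.

Finally, $\psi(R_n^\top\zeta)^2\le c\,e^{\|\zeta\|^2/10}$ with $c$ independent of $n$ and $\zeta$. So (9) gives uniform integrability, and the means converge. ∎

**Lemma 2.** *For a fixed matrix $M$ and standard Gaussian vectors $v,\xi$ of matching sizes, $\|M^\top v\|^2\overset d=\|M\xi\|^2$.*

*Proof.* By the singular value decomposition and rotation invariance, both sides have the law of $\sum_a s_a^2\gamma_a^2$. Here the $s_a$ are the nonzero singular values of $M$ and the $\gamma_a$ are independent $\mathcal N(0,1)$. ∎

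### A.2 The Forward Pass

Form one standard Gaussian matrix $A$ with $n$ rows by placing side by side:

- the blocks $(W^{(\ell)},U^{(\ell)},b^{(\ell)})$ for $\ell\in[L]$;
- one column for each initial state, which is $\sigma_h$ times that column;
- one further column $\xi$, which the network does not use.

Then (1) reads $g^{(\ell,t)}(x)=Au^{(\ell,t)}(x)$, where

$$
u^{(\ell,t)}(x)=\Big(\frac{\sigma_{w,\ell}}{\sqrt n}h^{(\ell,t-1)}(x),\ \frac{\sigma_{u,\ell}}{\sqrt{n_{\ell-1}}}h^{(\ell-1,t)}(x),\ \sigma_{b,\ell}\Big)
$$

in block $\ell$, with zeros elsewhere. The *forward list* of answers consists of the initial states, followed by the pre-activations of both inputs in order of computation.

We show by induction along this list that the Gram matrix of the queries converges. The queries for initial states are constant and orthogonal to all others. Queries in different layers are orthogonal. Within a layer, for any two of the inputs, equal or not,

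$$
\langle u^{(\ell,t)}(x),u^{(\ell,t')}(x')\rangle=\frac{\sigma_{w,\ell}^2}{n}\langle h^{(\ell,t-1)}(x),h^{(\ell,t'-1)}(x')\rangle+\frac{\sigma_{u,\ell}^2}{n_{\ell-1}}\langle h^{(\ell-1,t)}(x),h^{(\ell-1,t')}(x')\rangle+\sigma_{b,\ell}^2 .
$$

When a new query is paired with itself or with an earlier query, the right side involves only the data and earlier answers. Lemma 1, applied to those answers, shows that the two normalized inner products tend to the corresponding values of $C$. This includes the boundary values, since the limit variable of an initial state is $\mathcal N(0,\sigma_h^2)$ and independent of all the others. Thus

$$
\langle u^{(\ell,t)}(x),u^{(\ell,t')}(x')\rangle\to\Sigma^{(\ell,t,t')}, \tag{10}
$$

which closes the induction. Lemma 1 for the full list now gives (4).

**Test functions containing $\phi'$.** Call a cell of an input $x$ *null* if $\Sigma^{(\ell,t,t)}(x,x)=0$. At a null cell the query, and hence the pre-activation, is exactly zero at every width.

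To see this, argue by induction over cells. All three terms of (2) vanish, so it suffices to check that $h=0$ at any predecessor whose diagonal value of $C$ is zero. At the boundary this is clear. Elsewhere $\mathbb E\phi(G)^2=0$. Either $G$ has positive variance, and then $\phi\equiv0$ by continuity, or the predecessor is null, and then $h=\phi(0)=0$ by induction.

We use the following consequence.

> **(★)** For any extension of the forward list that satisfies the hypotheses of Lemma 1, the conclusion also holds for $\psi=\phi'(y_a)\psi_0$ and $\psi=\phi'(y_a)\phi'(y_b)\psi_0$. Here $y_a,y_b$ are pre-activations and $\psi_0$ is continuous and controlled.

Indeed, at a null cell the factor $\phi'$ can be replaced by the constant $\phi'(0)$, both in the average and in the limit. At every other cell the limit variable has a density. So if $\phi'$ is continuous almost everywhere, (★) is a case of Lemma 1. Appendix B.1 proves (★) for the remaining $\phi'$.

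### A.3 The Tangent Pass

Fix $(\ell_0,t_0,t_0')$ and consider the $n\times n$ Jacobians

$$
J=\frac{\partial h^{(L,T)}(x)}{\partial g^{(\ell_0,t_0)}(x)},\qquad J'=\frac{\partial h^{(L,T')}(x')}{\partial g^{(\ell_0,t_0')}(x')}.
$$

By the chain rule, $J\xi=\dot h^{(L,T)}$, where $\dot h^{(\ell,0)}=0$, $\dot h^{(0,t)}=0$ and

$$
\begin{aligned}
\dot g^{(\ell,t)}&=\frac{\sigma_{w,\ell}}{\sqrt n}W^{(\ell)}\dot h^{(\ell,t-1)}+\frac{\sigma_{u,\ell}}{\sqrt{n_{\ell-1}}}U^{(\ell)}\dot h^{(\ell-1,t)}+\mathbf 1_{(\ell,t)=(\ell_0,t_0)}\,\xi,\\
\dot h^{(\ell,t)}&=\phi'\big(g^{(\ell,t)}(x)\big)\odot\dot g^{(\ell,t)} .
\end{aligned} \tag{11}
$$

Define $\dot g',\dot h'$ in the same way from $x'$, $t_0'$ and the same $\xi$, so that $J'\xi=\dot h'^{(L,T')}$. Each $\dot g$ or $\dot g'$ is $A$ times a vector built from earlier answers. Append these *tangent* answers to the forward list in order of computation.

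We claim that the Gram matrix of the queries still converges, and that the limit is zero between any tangent query and any forward query. Suppose that this holds up to some point of the list. The tangent limit variables so far are then independent of the forward ones, because the two families are jointly Gaussian and uncorrelated.

Take any two tangent states computed so far, $\dot h_a=\phi'(g_a)\odot\dot g_a$ and $\dot h_b=\phi'(g_b)\odot\dot g_b$, and any hidden or initial state $h$. Writing capitals for the corresponding limit variables, (★) gives

$$
\begin{aligned}
\tfrac1n\langle\dot h_a,h\rangle&\to\mathbb E[\phi'(G_a)H]\;\mathbb E[\dot G_a]=0,\\
\tfrac1n\langle\dot h_a,\dot h_b\rangle&\to\mathbb E[\phi'(G_a)\phi'(G_b)]\;\mathbb E[\dot G_a\dot G_b].
\end{aligned} \tag{12}
$$

By (11), the inner product of the next query with a forward query is a fixed linear combination of quantities of the first kind. Its inner product with itself or an earlier tangent query is a fixed linear combination of quantities of the second kind, plus $1$ if both select $\xi$. This proves the claim, and (12) holds for the full list.

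Let $F^{(\ell,t,t')}=\lim\frac1n\langle\dot h^{(\ell,t)},\dot h'^{(\ell,t')}\rangle$, which is zero if any index is $0$. The covariance $\mathbb E[\dot G_a\dot G_b]$ is the limiting inner product of the two queries. Hence (11) and (12) give

$$
F^{(\ell,t,t')}=D^{(\ell,t,t')}\Big(\mathbf 1_{(\ell,t,t')=(\ell_0,t_0,t_0')}+\sigma_{w,\ell}^2F^{(\ell,t-1,t'-1)}+\sigma_{u,\ell}^2F^{(\ell-1,t,t')}\Big). \tag{13}
$$

Recursions (3) and (13) evaluate the same sum from opposite ends. Give each point $(\ell,t,t')$ of $[L]\times[T]\times[T']$ the weight $D^{(\ell,t,t')}$. Draw an edge into it from $(\ell,t-1,t'-1)$ with weight $\sigma_{w,\ell}^2$, and from $(\ell-1,t,t')$ with weight $\sigma_{u,\ell}^2$, whenever these points exist. Let $S$ be the sum, over directed paths from $(\ell_0,t_0,t_0')$ to $(L,T,T')$, of the product of all vertex and edge weights on the path.

Unrolling (13) gives $F^{(L,T,T')}=S$, and unrolling (3) gives $\Pi^{(\ell_0,t_0,t_0')}=\sigma_v^2S$. Therefore

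$$
\frac{\sigma_v^2}n\langle J\xi,J'\xi\rangle\to\Pi^{(\ell_0,t_0,t_0')}. \tag{14}
$$

Every edge preserves $t'-t$, so $\Pi^{(\ell_0,t_0,t_0')}=0$ unless $t_0'-t_0=\tau$.

### A.4 The Gradients and the Kernel

We have $\delta_i^{(\ell_0,t_0)}(x)=\sigma_vJ^\top v_i$ and $\delta_j^{(\ell_0,t_0')}(x')=\sigma_vJ'^\top v_j$. The pair $(J,J')$ is independent of $(v_1,\dots,v_d,\xi)$. Condition on this pair and apply Lemma 2, first to $M=J\pm J'$ and then to the $2n\times n$ matrix with $J$ stacked above $\pm J'$:

$$
\begin{aligned}
\|J^\top v_i\pm J'^\top v_i\|^2&\overset d=\|J\xi\|^2+\|J'\xi\|^2\pm2\langle J\xi,J'\xi\rangle,\\
\|J^\top v_i\pm J'^\top v_j\|^2&\overset d=\|J\xi\|^2+\|J'\xi\|^2\qquad(i\ne j).
\end{aligned}
$$

After division by $n$, each right side converges to a constant by (12). By (7), the corresponding left side converges to the same constant. Subtract the limit with the minus sign from the limit with the plus sign, and multiply by $\sigma_v^2/4$. Together with (14), this gives (5).

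The gradient of $[f_\theta(x)]_i$ with respect to $(W^{(\ell)},U^{(\ell)},b^{(\ell)})$ is block $\ell$ of $n^{-1/2}\sum_t\delta_i^{(\ell,t)}(x)\,u^{(\ell,t)}(x)^\top$. Adding the readout gradients, we obtain the exact identity

$$
\begin{aligned}
[\widehat\Theta_0(x,x')]_{ij}={}&\sum_{\ell=1}^L\sum_{t=1}^T\sum_{t'=1}^{T'}\frac{\langle\delta_i^{(\ell,t)}(x),\delta_j^{(\ell,t')}(x')\rangle}{n}\,\langle u^{(\ell,t)}(x),u^{(\ell,t')}(x')\rangle\\
&+\mathbf 1_{i=j}\,\frac{\sigma_v^2}{n}\langle h^{(L,T)}(x),h^{(L,T')}(x')\rangle .
\end{aligned}
$$

Insert (4), (5) and (10). Only the terms with $i=j$ and $t'=t+\tau$ remain in the sum, which proves (6). ∎

## Appendix B: Irregular Derivatives and Expectations

### B.1 Proof for (★) with an Arbitrary Borel Derivative

If $\phi$ is constant then $\phi'=0$, a case already covered. So assume that $\phi$ is not constant. We first show that for each non-null cell $(\ell,t)$ of an input $x$, there is $\rho>0$ such that every Borel set $B\subset\mathbb R$ satisfies

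$$
\limsup_n\tfrac1n\#\{r:[g^{(\ell,t)}(x)]_r\in B\}\le\operatorname{Leb}(B)/\rho\quad\text{a.s.} \tag{15}
$$

Use a shorter list of queries: the initial states, the cells of $x$ in lower layers, and the non-null cells $(\ell,s)$ of $x$ with $s\le t$. If $\sigma_{w,\ell}=0$, omit those with $s<t$, since they are not needed. The proof of Lemma 1 gives

$$
g^{(\ell,t)}(x)=w+\rho_nz,
$$

where $z$ is standard Gaussian and independent of $(w,\rho_n)$, and $\rho_n$ is the distance from the last query to the span of the earlier ones. Given $(w,\rho_n)$ with $\rho_n>0$, the entries fall in $B$ independently, each with probability at most $\operatorname{Leb}(B)/\rho_n$. By Hoeffding's inequality and Borel–Cantelli, (15) follows once $\liminf\rho_n$ is bounded below by a positive constant.

The listed queries of layer $\ell$ are orthogonal to the rest, so $\rho_n^2$ is at least the smallest eigenvalue of their Gram matrix. By (10), it suffices that their limit variables $G_s$ be linearly independent. This is immediate if $\sigma_{w,\ell}=0$, so let $\sigma_{w,\ell}>0$.

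Suppose that $\sum_{s\le q}c_sG_s=0$, where the sum is over non-null cells, $c_q\neq0$, and $q$ is minimal. Some non-null cell precedes $q$, since $G_q\ne0$. By (2), every cell later in time than a non-null cell is non-null. So $q\ge2$ and cell $q-1$ is non-null. Put $H_s=\phi(G_s)$, and let $H_0$ be the limit variable of the initial state. Each of the three terms in (2) is a positive semidefinite kernel, so

$$
0=\mathbb E\Big(\sum_sc_sG_s\Big)^2\ge\sigma_{w,\ell}^2\,\mathbb E\Big(\sum_sc_sH_{s-1}\Big)^2 .
$$

Thus $\phi(G_{q-1})$ is a function of $H_0,G_1,\dots,G_{q-2}$. By minimality of $q$ and independence of $H_0$, the conditional law of $G_{q-1}$ given these variables is a Gaussian with positive variance. This forces the continuous function $\phi$ to be constant, a contradiction. So (15) holds.

Now let $\psi$ be as in (★), with the factors at null cells replaced by constants. By Lusin's theorem there is a continuous function $\chi$ that equals $\phi'$ outside a Borel set $B$ of measure at most $\varepsilon$. After clipping, $\chi$ obeys the same growth bound as $\phi'$. Replacing the remaining factors $\phi'$ by $\chi$ gives a continuous controlled function $\psi_\varepsilon$, to which Lemma 1 applies.

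The difference $\psi-\psi_\varepsilon$ vanishes unless one of at most two non-null pre-activations lies in $B$. Its absolute value is bounded by a continuous controlled function $\Psi$ that does not depend on $\varepsilon$. By Cauchy–Schwarz, (15), and Lemma 1 for $\Psi^2$, the coordinate average of $|\psi-\psi_\varepsilon|$ has limit superior $O(\sqrt\varepsilon)$. Likewise $\mathbb E|\psi(Y)-\psi_\varepsilon(Y)|=O(\sqrt\varepsilon)$, because non-null limit variables have bounded densities. Letting $\varepsilon\to0$ along a sequence proves (★). ∎

### B.2 The Kernels as Limits of Expectations

Suppose that $\phi$ and $\phi'$ are polynomially bounded, and consider the full list of Appendix A.3. By (8),

$$
|[y_j]_r|\le\|u_j\|\,\big\|([z_1]_r,\dots,[z_k]_r)\big\|.
$$

Also, $\|u_j\|^2$ is at most the coordinate average of a fixed polynomial in the earlier answers. By induction, using the Cauchy–Schwarz and Jensen inequalities, every moment of $[y_j]_r$ is bounded uniformly in $n$ and $r$. So the quantities in (4), together with $\frac1n\|J\xi\|^2$ and $\frac1n\|J'\xi\|^2$, have bounded moments of all orders. By Lemma 2 and Cauchy–Schwarz, so do the quantities in (5).

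We may therefore take expectations in (4) and (5). The law of the network is invariant under relabeling the neurons, and the readout is independent of the hidden states. Hence, for each fixed $r$ and $i$,

$$
\begin{aligned}
\mathbb E\big[[g^{(\ell,t)}(x)]_r\,[g^{(\ell,t')}(x')]_r\big]&\to\Sigma^{(\ell,t,t')},\\
\mathbb E\big[[\delta_i^{(\ell,t)}(x)]_r\,[\delta_i^{(\ell,t')}(x')]_r\big]&\to\Pi^{(\ell,t,t')},\\
\mathbb E\big[[f_\theta(x)]_i\,[f_\theta(x')]_i\big]&\to\mathcal K .
\end{aligned}
$$

These are the expectations by which [1] introduces the three kernels. ∎
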